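\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{On noise as a substitute for control in the exponential synchronization of Lipschitz network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which networks can be synchronized by noise alone, when the noise enters through a constant input matrix and may reach only a few nodes or state variables. For globally Lipschitz dynamics, we prove that a state-dependent It\^o noise, with intensity at most proportional to the synchronization error, can induce uniform exponential synchronization if and only if exponentially decaying open-loop inputs can. The supremum of the achievable rates is the same in the two problems. One scalar Brownian motion is enough, no drift is added, and the diffusion is a time-invariant function of the whole network state, smooth outside the target. The target may be any closed set. When it is compact, the sufficiency part needs only locally Lipschitz dynamics. In the globally Lipschitz case we also replace exponentially synchronizing Lipschitz protocols by noise with the same communication pattern, using one auxiliary variable per input. As an application, noise injected at one end of a chain of bistable agents imposes a prescribed collective decision, almost surely and at any exponential rate.
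\end{abstract}

\section{Introduction}

Noise can make a network synchronize. Russo and Shorten \cite{RS} proved this for diffusively coupled nonlinear nodes driven by a common multiplicative noise, and proposed that a suitably designed noise be used as a control input. Their motivating systems include devices and compartmental models in which noise reaches only part of each node. Their condition, however, gains from the noise only when it acts on every direction of the error. This leaves a basic question: how much of what a control input can do can be done by noise sent through the same channels?

For exponential synchronization of globally Lipschitz networks, we show that nothing is lost. We compare
\[
\dot X=F(X)+Bu \qquad\text{with}\qquad dX=F(X)\,dt+BG(X)\,db,
\]
where $B$ is a constant matrix of any rank and $b$ is a scalar Brownian motion. In the first system the input is chosen separately for each initial state, and both the input and the error must decay exponentially. In the second we choose one function $G$, bounded by a multiple of the error. The accumulated input $\int G\,db$ is then a martingale, so on average it exerts no push. Theorem~\ref{thm:main} states that the first problem is solvable exactly when the second is, with the same supremum of rates. All estimates are global and uniform in the initial state. We assume no Lyapunov function, normal form or continuous stabilizing feedback.

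The mechanism is as follows. Suppose that the noise is weak near a planned trajectory and very strong away from it. A deviation in an input direction is then usually removed at once, at the price of a rare large excursion. A Lyapunov function with sublinear growth hardly sees these excursions. The main difficulty is to merge the plans for all initial states into one smooth law without memory. The corresponding task is impossible in general for deterministic feedback.

Section~\ref{sec:prel} contains the notation and three lemmas, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} proves the equivalence, and Section~\ref{sec:dist} gives an explicit distributed design. Section~\ref{sec:app} returns to the collective decision model of \cite{RS}.

\subsection*{Related Work}

Stabilization by noise goes back to Khasminskii \cite{Kha}. Arnold, Crauel and Wihstutz \cite{ACW} characterized the linear systems that can be stabilized by random parameter perturbations, and Kao and Wihstutz \cite{KW} studied companion form systems. The nonlinear It\^o designs of Mao \cite{Mao} and of Appleby, Mao and Rodkina \cite{AMR} are free to put noise on every state variable. For networks, sufficient conditions are given in \cite{RS,RS2,RWS}. Koo, Lee and Shim \cite{KLS} characterize contraction of a given equation under common noise, which differs from asking whether a suitable noise exists.

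Closest in spirit are the works that use artificial noise to overcome obstructions to continuous feedback, such as Brockett's \cite{Bro}. See Nishimura et al.\ \cite{NTWY} for the nonholonomic integrator and Elamvazhuthi \cite{Ela} for domains with obstacles and compact manifolds. There the noise accompanies a designed drift, whereas here the drift cannot be changed. Bardi and Cesaroni \cite{BC} give Lyapunov criteria for controlled degenerate diffusions. We know of no earlier result deriving stabilization by noise alone from open-loop controllability for general nonlinear systems.

The deterministic model for our theorem is that of Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS}, where the feedback is discontinuous. Taking a minimum of smooth functions attached to open-loop trajectories follows the ideas of semiconcave control Lyapunov functions \cite{Rif} and patchy feedbacks \cite{AB}. The corrector in Lemma~\ref{lem:one} is a standard device of homogenization \cite{BLP}, and the auxiliary variable in Section~\ref{sec:dist} resembles the integrator of a sigma-delta modulator. Section~\ref{sec:app} uses flatness \cite{FLMR} and zero forcing \cite{Bar,MZC}.

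\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and smooth means $C^\infty$. We fix a nonempty closed set $\sM\subsetneq\R^D$, the \emph{target}, and write
\[
\rho(X)=\operatorname{dist}(X,\sM),\qquad \Omega=\R^D\setminus\sM .
\]
The matrix $B\in\R^{D\times m}$ is constant and nonzero. The vector field $F:\R^D\to\R^D$ always satisfies the following assumption.
\begin{itemize}
\item[\textbf{(A)}] For every $R>0$, the Lipschitz constant $\ell(R)$ of $F$ on $\{\rho\le R\}$ is finite.
\end{itemize}
This holds if $F$ is globally Lipschitz. It also holds if $F$ is locally Lipschitz and $\sM$ is compact.

\subsection{Stochastic differential equations}
Consider the It\^o equation
\begin{equation}\label{eq:sde}
dX=F(X)\,dt+BG(X)\,db,\qquad X(0)=X_0,
\end{equation}
with generator $\sL W=\nabla W\cdot F+\frac12(BG)^T\nabla^2W\,(BG)$.

\begin{Definition}
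A diffusion $G:\R^D\to\R^m$ is \emph{admissible} if it is smooth on $\Omega$ and, for every $R$, there is $K_R$ such that $|G|\le K_R\,\rho$ on $\{\rho\le R\}$. It is \emph{linearly bounded} if $K_R$ can be chosen independently of $R$.
\end{Definition}

We use the following form of the stochastic Lyapunov argument \cite{Kha}.

\begin{Lemma}\label{lem:lyap}
Let $\sM$ be forward invariant for $\dot X=F(X)$ and let $G$ be admissible. Suppose that $W\in C^2(\Omega)$ satisfies $c\rho^p\le W\le C\rho^p$ and $\sL W\le-p\mu W$, where $c,C,p,\mu>0$. Then \eqref{eq:sde} has a unique global solution and, for $t,s>0$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\E\,\rho(X(t))^p\le \frac Cc\,e^{-p\mu t}\rho(X_0)^p,\\
\Prob\Big(\sup_{t\ge0}e^{\mu t}\rho(X(t))>s\rho(X_0)\Big)\le\frac Cc\,s^{-p}.
\end{gathered}
\end{equation}
\end{Lemma}

\begin{proof}
If $X_0\in\sM$, the deterministic solution $\bar X$ is global and solves \eqref{eq:sde}. It is the only solution by Gronwall's lemma, because $|G(X)|\le K_1|X-\bar X|$ when $|X-\bar X|\le1$.

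If $X_0\in\Omega$, there is a unique solution up to the time $\tau$ at which it has left every compact subset of $\Omega$. The process $e^{p\mu t}W(X(t))$, stopped on leaving such a subset, is a nonnegative supermartingale. Fatou's lemma and the maximal inequality give \eqref{eq:bounds} for the part of the path before $\tau$. In particular, $\rho(X(t))$ is almost surely bounded on $[0,\tau)$. On each set $\{\rho\le R\}$, $G$ is bounded and $F$ has linear growth. Hence, on $\{\tau<\infty\}$, the path has a finite limit at $\tau$. This limit lies in $\sM$, and the solution continues there with $\rho=0$.
\end{proof}

\subsection{Two smoothing lemmas}\label{sec:smooth}
In this subsection $Bu=(u,0)\in\R^m\times\R^{D-m}$, and $\partial_1,\dots,\partial_m$ are the derivatives in the input directions. Let $a,\kappa,h$ be continuous functions on $\Omega$, with $a>0$ and $\kappa>0$. Define
\begin{equation}\label{eq:H}
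\sH V=\nabla V\cdot F+a\sum_{k=1}^m\min\{0,\partial_k^2V\}.
\end{equation}
This is the smallest drift of $V$ obtainable from independent noises of variance rate at most $2a$ in the input directions.

The first lemma smooths a minimum of solutions of $\sH\varphi\le h$. Averaging is not enough, since an average of two solutions need not be a solution.

\begin{Lemma}\label{lem:glue}
Let $(\varphi_\alpha)$ be a countable family of smooth functions on $\Omega$ with finite infimum $V_1$. Suppose that the sets $A_\alpha=\{\varphi_\alpha\le V_1+\kappa\}$ are compact and form a locally finite family in $\Omega$, and that $\sH\varphi_\alpha\le h$ on $A_\alpha$. Then there is a smooth $V$ on $\Omega$ with $|V-V_1|\le\kappa$ and $\sH V\le h+\kappa$.
\end{Lemma}

\begin{proof}
Locally, $V_1$ is the minimum of finitely many $\varphi_\alpha$, so it is continuous. Each $A_\alpha$ meets only finitely many $A_\beta$. Choose a continuous function $M$ such that, for every $\alpha$,
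\begin{equation}\label{eq:M}
|\nabla\varphi_\alpha\cdot F|+a\sum_k|\partial_k^2\varphi_\alpha|+|h|+\kappa\le M\quad\text{on }A_\alpha .
\end{equation}

\emph{Step 1: a corrector for tangencies.} Take nonnegative $\zeta_\alpha\in C_c^\infty(\Omega)$, equal to $1$ on $A_\alpha$, with locally finite supports. For each triple $(\alpha,\beta,k)$ with $A_\alpha\cap A_\beta\neq\emptyset$, put $w=\partial_k(\varphi_\alpha-\varphi_\beta)$ and
\[
Z_{\alpha\beta k}=\Big\{X\in A_\alpha\cap A_\beta:\ w=0,\ a|\partial_kw|\ge\frac{\kappa}{4m}\Big\}.
\]
Choose $\Lambda>0$ with $a\Lambda(\partial_kw)^2\ge2M$ on this compact set, and let
\[
\chi_{\alpha\beta k}=-\Lambda\,\zeta_\alpha\,s\sqrt{s^2+w^2},\qquad s>0.
\]
As $s\to0$, this function and its gradient are uniformly $O(s)$. For every $l\le m$,
\[
\partial_l^2\chi_{\alpha\beta k}=-\Lambda\,\zeta_\alpha\,\frac{s^3}{(s^2+w^2)^{3/2}}\,(\partial_lw)^2+O(s).
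\]
Choose $s$ small enough for each triple. The locally finite sum $\chi$ of all these functions then satisfies, for every $k$,
\begin{equation}\label{eq:chi}
|\chi|\le\frac\kappa4,\qquad|\nabla\chi\cdot F|\le\frac\kappa4,\qquad a\,\partial_k^2\chi\le\frac{\kappa}{4m},
\end{equation}
and $a\,\partial_k^2\chi<-M$ on each $Z_{\alpha\beta k}$.

On the compact set $A_\alpha\cap A_\beta\cap\{a\,\partial_k^2\chi\ge-M\}$, the inequality $a|\partial_kw|\ge\kappa/(4m)$ therefore keeps $w$ away from zero. So there is a constant $C_\alpha$, valid for all $\beta$ and $k$, such that on this set
\begin{equation}\label{eq:pair}
a\,|\partial_k^2(\varphi_\alpha-\varphi_\beta)|\le\frac{\kappa}{4m}+C_\alpha\big(\partial_k\varphi_\alpha-\partial_k\varphi_\beta\big)^2 .
\end{equation}
By symmetry, $C_\alpha$ may be replaced here by $\min\{C_\alpha,C_\beta\}$.

\emph{Step 2: a smooth minimum.} Fix a smooth $\Theta:\R\to\R$ that vanishes on $(-\infty,-1]$, with $\Theta(0)=1$ and $\Theta''\ge\Theta'>0$ on $(-1,\infty)$. For example, let $\Theta'(s)$ be $e^s$ times a suitable nondecreasing cutoff. Choose constants $\Gamma_\alpha$ with
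\begin{equation}\label{eq:Gamma}
\Gamma_\alpha\kappa\ge4,\qquad \Gamma_\alpha\,a\kappa\ge16\,m\,C_\alpha M\qquad\text{on }A_\alpha,
\end{equation}
and define $U(X)$ by
\[
\sum_{\alpha:\,X\in A_\alpha}\Theta\big(\Gamma_\alpha(U-\varphi_\alpha(X))\big)=1 .
\]
The left side is $0$ at $U=V_1-\kappa/4$, is at least $1$ at $U=V_1$, and is strictly increasing where positive. Thus $U$ is well defined and $|U-V_1|\le\kappa/4$.

Near a given point we may keep the index set of that point. Indeed, no new index appears nearby. An index that drops out has $\Gamma_\alpha(U-\varphi_\alpha)<-\Gamma_\alpha\kappa<-1$, so it contributes nothing. By the implicit function theorem, $U$ is smooth.

Let $\pi_\alpha$ be the probability weights proportional to $\Gamma_\alpha\Theta'(\Gamma_\alpha(U-\varphi_\alpha))$ on the indices with $X\in A_\alpha$. Differentiating twice and using $\Theta''\ge\Theta'$ gives
\[
\nabla U=\sum_\alpha\pi_\alpha\nabla\varphi_\alpha,\qquad
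\partial_k^2U\le\sum_\alpha\pi_\alpha\partial_k^2\varphi_\alpha-Y_k,
\]
where $Y_k=\sum_\alpha\pi_\alpha\Gamma_\alpha(\partial_k\varphi_\alpha-\partial_kU)^2$.

\emph{Step 3: the inequality.} Put $V=U+\chi$, so that $|V-V_1|\le\kappa$, and fix $X$. Suppose first that $a\,\partial_k^2\chi<-M$ or $aY_k>M$ for some $k$. Then \eqref{eq:M} and \eqref{eq:chi} give
\[
\sH V\le\nabla V\cdot F+a\,\partial_k^2V\le(M-|h|-\kappa)+\frac\kappa2-M\le h .
\]
Otherwise, \eqref{eq:pair} applies to every $k$ and every pair of indices present at $X$. Together with \eqref{eq:Gamma} and $aY_k\le M$, it gives
\[
a\sum_{\alpha,\beta}\pi_\alpha\pi_\beta|\partial_k^2(\varphi_\alpha-\varphi_\beta)|
\le\frac\kappa{4m}+4\sum_\alpha\pi_\alpha C_\alpha(\partial_k\varphi_\alpha-\partial_kU)^2\le\frac{\kappa}{2m}.
\]
The function $\min\{0,\cdot\}$ is nondecreasing and $1$-Lipschitz. Hence
\[
a\min\{0,\partial_k^2V\}\le a\sum_\alpha\pi_\alpha\min\{0,\partial_k^2\varphi_\alpha\}+\frac{3\kappa}{4m}.
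\]
Summing over $k$ and using \eqref{eq:chi}, we get $\sH V\le\sum_\alpha\pi_\alpha\sH\varphi_\alpha+\kappa\le h+\kappa$.
\end{proof}

The second lemma replaces the $m$ independent noises by a single one.

\begin{Lemma}\label{lem:one}
Let $V$ be smooth on $\Omega$ with $\sH V\le h$. Then there are smooth $G:\Omega\to\R^m$ and $W:\Omega\to\R$ such that $|G|^2\le8ma$, $|W-V|\le\kappa$ and $\sL W\le h+\kappa$.
\end{Lemma}

\begin{proof}
There are smooth functions $v_1,\dots,v_m$ with
\[
0<v_k<a,\qquad \nabla V\cdot F+\sum_kv_k\partial_k^2V<h+\frac\kappa2 .
\]
Indeed, constants work near each point, and a partition of unity preserves these inequalities.

Take $\zeta_i\in C_c^\infty(\Omega)$ with locally finite supports, with $\sum_i\zeta_i^2=1$, and with at most two of them nonzero at any point. They are obtained by composing such a family on $\R$ with a smooth proper function on $\Omega$. Write $X^{(1)}$ for the first coordinate of $X$, and set
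\[
G_1=\sqrt{2v_1},\qquad G_k=2\sqrt{v_k}\sum_i\zeta_i\cos(\omega_{ik}X^{(1)})\quad(2\le k\le m).
\]
For every choice of the frequencies, $|G|^2\le8ma$. Expanding the products of cosines gives a locally finite sum
\[
\sL V=\nabla V\cdot F+\sum_kv_k\partial_k^2V+\sum_{l\ge1}c_l\cos(\varpi_lX^{(1)}).
\]
The coefficients $c_l\in C_c^\infty(\Omega)$ do not depend on the frequencies. Each $\varpi_l$ has the form $\omega_{ik}$, $2\omega_{ik}$, or $\omega_{ik}\pm\omega_{i'k'}$ with $(i,k)\ne(i',k')$. Put
\[
W=V+\sum_lW_l,\qquad W_l=\frac{c_l}{v_1\varpi_l^2}\cos(\varpi_lX^{(1)}).
\]
Since $G_1^2=2v_1$, for $|\varpi_l|\ge1$ we have
\[
\sL W_l=-c_l\cos(\varpi_lX^{(1)})+O(1/|\varpi_l|).
\]
The error is supported in $\operatorname{supp}c_l$. Its constant depends on $l$ but on none of the frequencies, because $\sL$ does not differentiate $G$.

Enumerate the pairs $(i,k)$ and choose their frequencies in turn, each at least twice the preceding one. If $(i,k)$ is the last pair involved in $\varpi_l$, then $|\varpi_l|\ge\omega_{ik}/2$. Each pair is last for only finitely many $l$. We can therefore make both $|W_l|$ and the $l$-th error at most $2^{-l-1}\kappa$. Summing over $l$ proves the lemma.
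\end{proof}

\subsection{Complex networks}
Graphs are undirected, with nodes $1,\dots,N$ and neighbor sets $\sN_i$. The second smallest Laplacian eigenvalue is $\lambda_2$, and $1_N$ is the vector of ones.

Mark a set $\sZ$ of nodes and repeat the following step: if a marked node $v$ has exactly one unmarked neighbor $w$, then $v$ \emph{forces} $w$, which becomes marked. The set $\sZ$ is a \emph{zero forcing set} if every node is eventually marked. Examples are one end of a chain, two adjacent nodes of a ring, and one side of a rectangular grid.

\section{Problem statement}\label{sec:problem}

Consider the network
\[
\dot x_i=f(x_i)+\sigma\sum_{j\in\sN_i}(x_j-x_i)+B_iu_i,\qquad x_i\in\R^n,\quad i=1,\dots,N,
\]
with $\sigma\ge0$. The matrix $B_i$ specifies which variables of node $i$ can be reached, and it may be zero. Stacking the states gives, with $D=nN$,
\begin{equation}\label{eq:control}
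\dot X=F(X)+Bu .
\end{equation}
Feeding the same channels with noise gives \eqref{eq:sde}. We compare the following two properties.

\begin{Definition}\label{def:open}
The network is \emph{open-loop synchronizable at rate $\lambda>0$} if there is $C\ge1$ such that every $X_0$ admits a measurable input $u$ for which the solution of \eqref{eq:control} satisfies
\[
\rho(X(t))+|u(t)|\le Ce^{-\lambda t}\rho(X_0)\qquad\text{for all }t\ge0 .
\]
\end{Definition}

\begin{Definition}\label{def:noise}
A diffusion $G$ \emph{synchronizes the network at rate $\mu>0$} if \eqref{eq:sde} has unique global solutions and, for every $\eps>0$, there is $C_\eps$ such that, for all $X_0$,
\[
\Prob\big(\rho(X(t))\le C_\eps e^{-\mu t}\rho(X_0)\text{ for all }t\ge0\big)\ge1-\eps .
\]
\end{Definition}

Definition~\ref{def:noise} implies $\limsup_{t\to\infty}t^{-1}\log\rho(X(t))\le-\mu$ almost surely. For $\sM=\{x_1=\dots=x_N\}$, it is therefore a uniform version of stochastic synchronization as defined in \cite{RS}.

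\subsection*{A discussion on the model}
The target may be the whole synchronization manifold, a synchronous attractor, or a set of collective decisions. Sections~\ref{sec:main} and~\ref{sec:dist} use no special form of $F$, so they also cover unequal nodes and directed or nonlinear couplings.

In \cite{RS} the diffusion at node $i$ is a linear function of $x_i$, and it remains active after synchronization. Here the diffusion may depend on other nodes, and it vanishes on $\sM$. The motion on the target is thus that of the noise-free network.

\section{A necessary and sufficient condition for synchronization by noise}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let $F$ satisfy \textup{(A)}.
\begin{enumerate}
\item Suppose that the network is open-loop synchronizable at rate $\lambda$. For every $\mu\in(0,\lambda)$ and $p\in(0,1)$, there are an admissible diffusion $G$ that synchronizes it at rate $\mu$ and a constant $C'$ such that
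\[
\E\,\rho(X(t))^p\le C'e^{-p\mu t}\rho(X_0)^p\qquad\text{for all }X_0\text{ and }t\ge0 .
\]
If $F$ is globally Lipschitz, $G$ can be taken linearly bounded.
\item Suppose that $F$ is globally Lipschitz and that a linearly bounded admissible diffusion synchronizes the network at rate $\mu$. Then the network is open-loop synchronizable at every rate $\lambda\in(0,\mu)$.
\end{enumerate}
In particular, for globally Lipschitz $F$, open-loop inputs and linearly bounded admissible diffusions synchronize the same networks, with the same supremum of rates.
\end{Theorem}

\begin{proof}[Proof of part 1]
Replacing the columns of $B$ by an orthonormal basis of its range changes inputs and diffusions by fixed linear maps. After an orthogonal change of coordinates, we may thus assume $Bu=(u,0)$, as in Section~\ref{sec:smooth}. Definition~\ref{def:open} with $X_0\in\sM$ shows that $\sM$ is forward invariant for $F$. We will construct the functions required by Lemma~\ref{lem:lyap}.

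Let $C$ be as in Definition~\ref{def:open}. Fix $\nu\in(\mu,\lambda)$ and $q\in(p,1)$, and put $\eps=p(\nu-\mu)/6$. Choose $T,\delta>0$ such that
\[
Ce^{-(\lambda-\nu)T}\le\tfrac12,\qquad \eps T\ge2,\qquad 2m\delta\le1,\qquad \delta\sqrt m\,(C+2)\le\eps .
\]
For $\eta\in[0,1]$ and $y\in\R^m$, let
\[
\psi_\eta(s)=\big(1+\sqrt{\eta^2+s^2}\big)^q,\qquad P_\eta(y)=1+\delta\sum_{k=1}^m\psi_\eta(y_k).
\]
Then $P_0\le P_\eta\le2P_0$ and $P_\eta(0)\le2$. For $\eta>0$ we also have $|\nabla\log P_\eta|\le\delta\sqrt m$.

\medskip
\emph{Step 1: functions attached to open-loop trajectories.} A \emph{plan of size} $r_0>0$ is a trajectory $\gamma$ of \eqref{eq:control}, with its input $u$, such that $\rho(\gamma(t))+|u(t)|\le Ce^{-\lambda t}r_0$. Every point with $\rho\le r_0$ is the start of such a plan. Put $r=r(t)=r_0e^{-\nu t}$. Then
\begin{equation}\label{eq:plan}
\rho(\gamma(t))+|u(t)|\le Cr\quad(t\ge0),\qquad \rho(\gamma(t))\le r/2\quad(t\ge T).
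\end{equation}
To a plan and a time $t\in[0,T+1]$ we attach the function
\begin{equation}\label{eq:phi}
\varphi_t(X)=r^p\,e^{\eps t+K|z|^2}P_\eta(y),\qquad (y,z)=\frac{X-\gamma(t)}{r}\in\R^m\times\R^{D-m}.
\end{equation}
Before choosing $K\ge1$ and $\eta\in(0,1]$, we record bounds that do not depend on them. Since $\rho(X)\le r(C+|y|+|z|)$, for $X\in\Omega$ we have
\[
\frac{\varphi_t(X)}{\rho(X)^p}\ge e^{K|z|^2/2}J(y,z),\qquad J(y,z)=\frac{e^{|z|^2/2}P_0(y)}{(C+|y|+|z|)^p}.
\]
Because $q>p$, the function $J$ tends to infinity with $|(y,z)|$. It therefore has a minimum $c_0>0$. Also $\varphi_t\ge r^p$. Hence there is $R\ge C$, independent of the plan and of $t,K,\eta$, such that $\varphi_t(X)\le4\rho(X)^p$ implies
\begin{equation}\label{eq:active}
K|z|^2\le R,\qquad |y|\le R,\qquad r/R\le\rho(X)\le Rr .
\end{equation}

For a plan of size $r_0$, let $j$ be the least integer with $j\ge1+\nu+\ell(Rr_0)$. In \eqref{eq:phi} we take
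\[
K=K_j(t)=4Rj^2e^{3j(T+1-t)} .
\]
Choose $s_j\in(0,1/j]$ with $jK_j(0)s_j^2\le\eps$. Then take $\eta=\eta_j$ so small that
\begin{equation}\label{eq:concave}
\psi_\eta''(s)\le-\tfrac12q(1-q)(1+R)^{q-2}\qquad\text{for }s_j/\sqrt m\le|s|\le R .
\end{equation}
This is possible because $\psi_\eta\to\psi_0$ in $C^2$ on that set.

Let $V_0(X)$ be the infimum of $\varphi_t(X)$ over all plans and all $t\in[0,T+1]$. Using a plan of size $\rho(X)$ that starts at $X$, we get
\begin{equation}\label{eq:V0}
c_0\rho^p\le V_0\le2\rho^p\qquad\text{on }\Omega .
\end{equation}
Call $\varphi_t$ \emph{active} at $X\in\Omega$ if $\varphi_t(X)\le2V_0(X)$. In that case \eqref{eq:active} holds, and so $|z|\le1/(2j)$.

\medskip
\emph{Step 2: active functions have $t<T$.} Suppose that $\varphi_t$ is active at $X$ and $t\ge T$. By \eqref{eq:plan}, the point $\gamma(t)+r(0,z)$ is within distance $r$ of $\sM$. Start a new plan of size $r$ there. Its function at time zero takes the value $r^pP_{\eta'}(y)$ at $X$, for some $\eta'\in(0,1]$. Therefore
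\[
V_0(X)\le2r^pP_0(y)\le2e^{-\eps T}\varphi_t(X)\le4e^{-2}V_0(X),
\]
which is impossible.

\medskip
\emph{Step 3: decrease along a plan.} Fix a plan and $X\in\Omega$. For almost every $t$ at which $\varphi_t$ is active at $X$,
\[
(\partial_t+F(X)\cdot\nabla)(y,z)=\Delta-(u/r,0),\qquad \Delta=\frac{F(X)-F(\gamma(t))}{r}+\nu(y,z).
\]
Both $X$ and $\gamma(t)$ lie in $\{\rho\le Rr_0\}$, so $|\Delta|\le j(|y|+|z|)$. It follows that
\begin{align*}
\frac{\partial_t\varphi_t+\nabla\varphi_t\cdot F}{\varphi_t}
&\le-p\nu+\eps-3jK|z|^2+2jK|z|(|y|+|z|)\\
&\qquad+\delta\sqrt m\,(C+j|y|+j|z|)\\
&\le-p\nu+\eps+jK|y|^2+\delta\sqrt m\,(C+1+j|y|).
\end{align*}
If $|y|\le s_j$, the right side is at most $-p\nu+3\eps$.

If $s_j<|y|\le R$, it is at most $-p\nu+M_j$, where $M_j>0$ depends on the plan only through $j$. In this case some $|y_k|$ is at least $s_j/\sqrt m$. By \eqref{eq:active} and \eqref{eq:concave},
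\[
\frac{\partial_k^2\varphi_t}{\varphi_t}=\frac{\delta\,\psi_\eta''(y_k)}{r^2P_\eta(y)}\le-\frac{c_1}{\rho(X)^2},
\]
where $c_1>0$ is independent of the plan, $t$ and $X$.

For an active function, $r_0\le e^{\nu T}R\rho(X)$. Thus $j$ is bounded by a nondecreasing function of $\rho(X)$, and by a constant if $F$ is globally Lipschitz. Choose a continuous nondecreasing $a_0:[0,\infty)\to(0,\infty)$, constant in the globally Lipschitz case, such that $c_1a_0(\rho(X))\ge M_j$ for every function active at $X$. Define $\sH$ by \eqref{eq:H} with $a=a_0(\rho)\rho^2$. In both cases we obtain
\begin{equation}\label{eq:parabolic}
\partial_t\log\varphi_t(X)+\frac{\sH\varphi_t(X)}{\varphi_t(X)}\le-p\nu+3\eps
\end{equation}
for almost every $t$ at which $\varphi_t$ is active at $X$.

\medskip
\emph{Step 4: removal of the time derivative.} Let $\sK\subset\Omega$ be compact, and consider all $\varphi_t$ that are active at some point of $\sK$. For these functions, $t<T$, the size $r_0$ lies in a compact subset of $(0,\infty)$, the integer $j$ takes finitely many values, and $\gamma(t)$ is bounded. By (A) and Gronwall's lemma, $\gamma$ and $\dot\gamma$ are uniformly bounded on $[t,t+1]$.

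These functions are therefore uniformly Lipschitz on $\sK$, which shows that $V_0$ is continuous. Moreover, there is $\tau\in(0,1]$, depending only on $\sK$, such that for $X\in\sK$ both $\log\varphi_{t'}(X)$ and $\sH\varphi_{t'}(X)/\varphi_{t'}(X)$ vary by at most $\min\{\eps,1/3\}$ over $t'\in[t,t+\tau]$.

Put $\theta_\sK=\min\{\eps\tau,1/3\}$. Suppose that $X\in\sK$ and $\varphi_t(X)\le(1+\theta_\sK)V_0(X)$. Since $e^{2/3}<2$, the function $\varphi_{t'}$ is active at $X$ throughout $[t,t+\tau]$. Integrate \eqref{eq:parabolic} and use $\varphi_{t+\tau}\ge V_0$ to get
\[
-\theta_\sK\le\log\frac{\varphi_{t+\tau}(X)}{\varphi_t(X)}\le\tau\Big(-p\nu+4\eps-\frac{\sH\varphi_t(X)}{\varphi_t(X)}\Big).
\]
Since $p\nu-5\eps=p\mu+\eps$ and $\varphi_t\ge V_0$, this yields
\begin{equation}\label{eq:elliptic}
\sH\varphi_t(X)\le h(X):=-(p\mu+\eps)V_0(X).
\end{equation}

\medskip
\emph{Step 5: smoothing.} Write $\Omega$ as a locally finite union of compact sets $\sK_i$. Choose a continuous $\kappa>0$ on $\Omega$ with
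\[
2\kappa\le\theta_{\sK_i}V_0\ \text{ on }\sK_i,\qquad 6\kappa\le V_0,\qquad(2+3p\mu)\kappa\le\eps V_0 .
\]
Cover each $\sK_i$ by finitely many open sets $\{\varphi_t<V_0+\kappa\}$ that meet it. Call the selected functions $\varphi_\alpha$, and let $V_1$ be their infimum. Then $V_0\le V_1\le V_0+\kappa$.

If the same function is active at $X$ and $X'$, then \eqref{eq:active} gives
\[
\rho(X')\ge\rho(X)/R^2,\qquad |X-X'|\le4R^2\rho(X).
\]
So the sets on which the $\varphi_\alpha$ are active are compact. Those meeting a given compact subset of $\Omega$ all lie in one larger compact subset, which meets finitely many $\sK_i$. They thus form a locally finite family, and $V_1$ is continuous.

On $A_\alpha=\{\varphi_\alpha\le V_1+\kappa\}$ we have $\varphi_\alpha\le V_0+2\kappa$. Hence $\varphi_\alpha$ is active there and satisfies \eqref{eq:elliptic}. Apply Lemma~\ref{lem:glue}, and then Lemma~\ref{lem:one} with $h+\kappa$ in place of $h$. We obtain smooth $G$ and $W$ on $\Omega$ with
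\[
|G|^2\le8m\,a_0(\rho)\rho^2,\qquad|W-V_0|\le3\kappa,\qquad\sL W\le h+2\kappa .
\]
Extended by zero on $\sM$, the diffusion $G$ is admissible. It is linearly bounded when $a_0$ is constant. Finally, $V_0/2\le W\le3V_0/2$ and
\[
\sL W+p\mu W\le-\eps V_0+(2+3p\mu)\kappa\le0 .
\]
Part 1 now follows from \eqref{eq:V0} and Lemma~\ref{lem:lyap}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\ell$ be a Lipschitz constant of $F$, let $|G|\le K\rho$, and put $C=C_{1/2}$. Given $X_0$, let $r=\rho(X_0)$ and let $\mathcal E$ be the event in Definition~\ref{def:noise}, so that $\Prob(\mathcal E)\ge1/2$. If $r=0$, the paths in $\mathcal E$ stay in $\sM$, where $G=0$. Hence $\sM$ is forward invariant for $F$, and $u=0$ works.

Let $r>0$, and fix $T>0$ with $Ce^{-\mu T}\le\frac12e^{-\lambda T}$. Define
\[
I(t)=\int_0^tG(X(s))\,\mathbf 1_{\{\rho(X(s))\le Cr\}}\,db(s).
\]
Its integrand is bounded by $KCr$, and on $\mathcal E$ it agrees almost surely with $\int_0^tG\,db$. Let $\tilde I$ be its piecewise linear interpolation on a uniform grid of $[0,T]$ with step $\tau$, and let $u=d\tilde I/dt$. The It\^o isometry gives
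\[
\E\int_0^T|I-\tilde I|\,dt\le KCrT\sqrt\tau,\qquad \E\sup_{[0,T]}|u|\le KCrT\tau^{-3/2}.
\]
By Markov's inequality, with probability at least $3/5$ both random quantities are at most five times these bounds. Fix a sample path in $\mathcal E$ with this property, and let $X_u$ solve \eqref{eq:control} from $X_0$ with the resulting input.

The function $\Delta=X-X_u-B(I-\tilde I)$ starts at zero and satisfies $|\dot\Delta|\le\ell(|\Delta|+|B||I-\tilde I|)$. Since $I(T)=\tilde I(T)$,
\[
|X(T)-X_u(T)|\le5\ell|B|e^{\ell T}KCT\sqrt\tau\;r .
\]
For a small $\tau$, independent of $X_0$, we get $\rho(X_u(T))\le e^{-\lambda T}r$. Compare $X_u$ with the uncontrolled trajectory from a point of $\sM$ nearest to $X_0$. Gronwall's lemma gives $\rho(X_u)+|u|\le C''r$ on $[0,T]$, with $C''$ independent of $X_0$. Repeating the construction from $X_u(T)$ and concatenating the inputs proves the claim.
\end{proof}

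\subsection*{Remarks on Theorem~\ref{thm:main}}
\begin{itemize}
\item The range $p<1$ is optimal. If $F(X)=AX$, $\sM=\{0\}$ and $G$ is linearly bounded, then $\E X(t)=e^{At}X_0$. For unstable $A$, the first moment of the error cannot decay from every initial state.

\item The proof of part 2 uses only that the diffusion is adapted and bounded by $K\rho$. Under this bound, memory and additional Brownian motions do not improve the supremum of rates.

\item Noise cannot imitate every feedback that converges more slowly than exponentially. Consider
\[
\dot z_1=z_2,\qquad\dot z_2=-(1+y)z_1,\qquad\dot y=u,
\]
and let $Q=z_2^2+(1+y)z_1^2$. The feedback $u=-(z_1^2+y)$ makes the origin locally asymptotically stable, by LaSalle's principle applied to $Q+y^2/2$. Under $dy=G\,db$ we have $dQ=z_1^2G\,db$. On the event $y\to0$, the integral $\int_0^\infty G^2dt$ is finite. If $z(0)\ne0$, then eventually $Q>0$ and $z_1^2/Q\le2$, so $\log Q$ has a finite limit. Convergence to the origin therefore has probability zero.

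\item Part 1 is an existence result. Its diffusion may be large, may oscillate rapidly, and may use the whole network state. The next section gives an explicit alternative when a synchronizing protocol is known.
\end{itemize}

\section{A distributed design}\label{sec:dist}

Let $u^*=(u_1^*,\dots,u_N^*)$ be a protocol, where $u_i^*$ uses only the states available to node $i$. Give each node an auxiliary variable $\xi_i$ of the same dimension as its input, and consider
\begin{equation}\label{eq:dist}
\begin{aligned}
dX&=F(X)\,dt+\sigma_nB\xi\,db,\\
d\xi&=u^*(X)\,dt-\sigma_n\xi\,db,\qquad\xi(0)=0 .
\end{aligned}
\end{equation}
Node $i$ receives only the noise $\sigma_nB_i\xi_i\,db$. It updates $\xi_i$ from $u_i^*$ and the common signal $b$. The variable $\xi$ is the accumulated input requested by the protocol minus the accumulated input delivered by the noise.

\begin{Theorem}\label{thm:dist}
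Let $F$ and $u^*$ be globally Lipschitz, with $u^*=0$ on $\sM$. Suppose that all solutions of $\dot X=F(X)+Bu^*(X)$ satisfy $\rho(X(t))\le Ce^{-\lambda t}\rho(X_0)$. Let $\mu\in(0,\lambda)$. For every sufficiently large $\sigma_n$, the component $X$ of \eqref{eq:dist} satisfies the estimate of Definition~\ref{def:noise} at rate $\mu$.
\end{Theorem}

\begin{proof}
Let $\Phi_t$ be the flow of $F^*=F+Bu^*$. Fix $\nu\in(\mu,\lambda)$ and $p\in(0,1)$, and put $V(Z)=\sup_{t\ge0}e^{\nu t}\rho(\Phi_tZ)$. The supremum may be restricted to a fixed bounded interval, so $V$ is globally Lipschitz. Also $\rho\le V\le C\rho$ and $V(\Phi_tZ)\le e^{-\nu t}V(Z)$.

The noise cancels in $Z=X+B\xi$, which satisfies $\dot Z=F^*(Z-B\xi)$. Write $v=V(Z)$. By variation of constants, $\xi$ is a $C^1$ process multiplied by $\exp(-\sigma_nb-\sigma_n^2t/2)$. Hence, for a constant $c>0$ independent of $\sigma_n$ and for almost every $t$,
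\[
\dot v\le-\nu v+c|\xi|,\qquad d|\xi|=\beta\,dt-\sigma_n|\xi|\,db,\qquad|\beta|\le|u^*(X)|\le c(v+|\xi|).
\]
Let $\delta=(\nu-\mu)/(2c)$, $H=v+\delta|\xi|$ and $c'=\nu+c+c/\delta$. While $H>0$, put $\theta=\delta|\xi|/H$. By It\^o's formula, the drift of $H^p$ is at most
\[
pH^p\Big(-\nu+c\delta+c'\theta-\frac{1-p}{2}\sigma_n^2\theta^2\Big)
\le pH^p\Big(-\nu+c\delta+\frac{c'^2}{2(1-p)\sigma_n^2}\Big).
\]
This is at most $-p\mu H^p$ once $\sigma_n^2\ge c'^2/((1-p)(\nu-\mu))$. If $H$ reaches zero, it stays there by uniqueness. Thus $e^{p\mu t}H^p$ is a nonnegative supermartingale. Since $H(0)\le C\rho(X_0)$ and $\rho(X)\le(1+|B|/\delta)H$, the maximal inequality completes the proof.
\end{proof}

Theorem~\ref{thm:dist} applies to compartmental nodes of the kind that motivate \cite{RS}. Let $x_i=(y_i,z_i)$, with inputs on $y_i$ only, and let $\sM=\{x_1=\dots=x_N\}$. Suppose that $f=(f_1,f_2)$ has global Lipschitz constant $\ell$ and that, for some $c>0$,
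\[
(z-z')\cdot(f_2(y,z)-f_2(y,z'))\le-c|z-z'|^2 .
\]
Under $u_i^*=K\sum_{j\in\sN_i}(y_j-y_i)$, the deviation $(e_y,e_z)$ from the network average satisfies
\[
\tfrac12\tfrac{d}{dt}\big(|e_y|^2+|e_z|^2\big)\le(\ell-K\lambda_2)|e_y|^2+2\ell|e_y||e_z|-c|e_z|^2 .
\]
On a connected graph this form is negative definite for large $K$. Distributed noise in the first compartment therefore synchronizes the network, even when $\sigma=0$.

\section{An application: imposing a collective decision through noise}\label{sec:app}

The decision model of \cite{RS} has scalar nodes with $f(x)=rx-x^3$, where $r>0$. Its two collective decisions are $\pm\sqrt r\,1_N$. In \cite{RS}, every node receives the noise $\sigma_nx_i\,db$. It\^o's formula then gives
\[
\log|X(t)|\le\log|X_0|+(r-\sigma_n^2/2)t+\sigma_nb(t).
\]
For $\sigma_n^2>2r$, which includes both synchronizing simulations in that paper, all nodes converge to the undecided state $0$. We now show that noise at a few nodes can produce an actual decision, chosen in advance. Consider
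\begin{equation}\label{eq:decision}
dx_i=\Big[rx_i-x_i^3+\sigma\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+\mathbf 1_{\{i\in\sZ\}}\,G_i(X)\,db .
\end{equation}

\begin{Theorem}\label{thm:decision}
Let $r,\sigma,\mu>0$, let $\sZ$ be a zero forcing set, and let $\sM$ consist of one or both of the points $\pm\sqrt r\,1_N$. Then some admissible diffusion synchronizes \eqref{eq:decision} to $\sM$ at rate $\mu$.
\end{Theorem}

\begin{proof}
Assumption (A) holds because $\sM$ is compact. By Theorem~\ref{thm:main}, it is enough to verify Definition~\ref{def:open} for every $\lambda$, with inputs at the nodes of $\sZ$.

List the forces in order as $v_1\to w_1,\dots,v_s\to w_s$. The $w_i$ are exactly the nodes without input, and the $v_i$ are distinct. Let $\mathcal T$ be the set of nodes that never force. For $l\le i$ we have $v_l\neq w_i$, since $v_l$ is marked before $w_i$. For $l<i$, the node $v_l$ is not adjacent to $w_i$, since $w_l$ was its only unmarked neighbor at step $l$.

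The equation of node $w_i$ can therefore be solved for $x_{v_i}$. The result is a polynomial in $\dot x_{w_i}$ and the states of the nodes in $\mathcal T\cup\{v_{i+1},\dots,v_s\}$, a set that contains $w_i$. Do this for $i=s,\dots,1$, and then solve the equations of the nodes in $\sZ$ for the inputs. Every smooth curve $Y=(x_v)_{v\in\mathcal T}$ thus determines a unique controlled trajectory $(X,u)$. Both $X$ and $u$ are fixed polynomials in $Y$ and finitely many of its derivatives.

Let $X^*$ be a point of $\sM$ nearest to $X_0$, and let $\bar X$ be the uncontrolled solution from $X_0$. We have
\[
\tfrac{d}{dt}|\bar X|^2\le2r|\bar X|^2-\tfrac2N|\bar X|^4,\qquad|\bar X(t)-X^*|\le e^{rt}\rho(X_0).
\]
By the first inequality, for $t\ge1$ the solution lies in a ball that does not depend on $X_0$. Fix a smooth $\zeta$ equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Let $\bar Y$ and $Y^*$ be the $\mathcal T$-components of $\bar X$ and $X^*$, and take
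\[
Y=Y^*+\zeta\,(\bar Y-Y^*).
\]
The resulting pair $(X,u)$ equals $(\bar X,0)$ on $[0,1]$ and $(X^*,0)$ on $[2,\infty)$.

The function $\bar Y-Y^*$ and each of its derivatives is a polynomial in $\bar X$ that vanishes at $X^*$. On $[1,2]$, each is therefore both uniformly bounded and $O(\rho(X_0))$. Hence $|X-X^*|+|u|\le C\rho(X_0)$ on $[0,2]$, with $C$ independent of $X_0$. Definition~\ref{def:open} holds for every $\lambda$, with constant $Ce^{2\lambda}$.
\end{proof}

For the five-node chain of \cite{RS}, and for a chain of any length, noise at one end node is enough, however weak the coupling. The diffusion at that node may depend on all the states.

When $\sM$ contains both decisions, no locally Lipschitz static feedback makes it globally asymptotically stable, even with inputs at every node. The two basins of attraction would split $\R^N$ into disjoint nonempty open sets. Theorem~\ref{thm:main} thus reaches targets that such feedback cannot stabilize.

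\section{Conclusions}

For globally Lipschitz networks with constant input channels, designing a linearly bounded noise for uniform exponential synchronization is possible exactly when the open-loop problem is solvable with exponentially decaying inputs. One Brownian motion and a diffusion without memory attain every rate below the open-loop optimum. Lipschitz protocols that synchronize exponentially have an explicit counterpart in noise with the same communication pattern. In the bistable decision model, noise on a zero forcing set selects the outcome. We have not determined the least noise intensity needed for a given rate, nor when a distributed design exists without auxiliary variables.

\end{document}
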